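# Optimal Regret with Few Messages for Distributed Experts in the Adaptive Adversary Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when $T$ loss vectors arrive at $k$ sites and the adversary adapts to past predictions. When a coordinator predicts, we prove that the minimax regret with $C$ messages is $\widetilde\Theta\big(\sqrt T+\min\{k(T/C)^{3/2},\,T/\sqrt C\}\big)$. Hence optimal regret costs $\widetilde\Theta(\min\{T,(kT)^{2/3}\})$ messages. When the sites predict, $\widetilde O(k\sqrt T)$ messages suffice, and the exponent of $T$ is optimal. All bounds depend polylogarithmically on the number of experts. The main tool is a sampler that turns a few unbiased estimates of a forecaster into predictions that are statistically indistinguishable from the forecaster's own.

## 1 Introduction

Online predictions are often served by many machines, each of which sees only part of the feedback. Pooling all feedback gives the best regret, but costs a message in every round. Kanade et al. (2012) introduced the distributed experts problem and asked for the trade-off between these two costs.

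They singled out two difficulties: i) **polynomial savings**, that is, communication of the form $T^{1-\delta}f(k)$, and ii) **adaptive adversaries**, which arise whenever users, markets or other players react to the predictions. To our knowledge, every published protocol with optimal regret against such an environment sends $\Omega(T)$ messages. We address both difficulties together.

## 2 Prediction Problem

There are $n\ge2$ experts, $k\ge2$ sites, one coordinator and $T\ge2$ rounds. In round $t$, an adversary picks a site $s_t\in[k]$ and a loss vector $\ell_t\in[0,1]^n$. The system predicts an expert $A_t\in[n]$, and then site $s_t$ alone observes $\ell_t$. The regret is

$$R:=\mathrm E\Big[\sum_{t=1}^T\ell_t(A_t)-\min_{a\in[n]}\sum_{t=1}^T\ell_t(a)\Big].$$

Following Kanade et al. (2012), we distinguish two settings.

1. **Coordinator Setting.** The coordinator chooses $A_t$ before any node learns $s_t$.
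2. **Site Setting.** Site $s_t$ is told that it is active, may communicate, and then chooses $A_t$.

The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\ln(nT)$.

### 2.1 Communication Assumptions

**Assumption 1.** All nodes know $n,k,T$ and the current round number. Any site and the coordinator can exchange messages at any moment, without delay.

The *message complexity* of a protocol is its expected number of messages against the worst adversary. Our protocols use private coins and messages of $O(n)$ numbers. Our lower bounds allow shared coins and messages of any length.

### 2.2 Adversary Assumptions

**Assumption 2.** The adversary knows the protocol and chooses $(s_t,\ell_t)$ as an arbitrary randomized function of $A_1,\dots,A_{t-1}$. It does not see the messages or the coins of the nodes.

This is the usual non-oblivious opponent of online learning (Cesa-Bianchi and Lugosi, 2006), and we call it *adaptive*. The adaptive adversary of Kanade et al. (2012) also sees the communication. Against it, they show that regret $o(\sqrt{kT})$ needs $(1-o(1))T/k$ messages, so polynomial savings in $T$ require hidden communication.

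**Table 1.** Protocols for the distributed experts problem, without logarithmic factors.

| Method | Setting | Adversary | Regret | Messages |
|---|---|---|---|---|
| Full communication | both | adaptive | $\sqrt T$ | $T$ |
| No communication | site | adaptive | $\sqrt{kT}$ | $0$ |
| Label-efficient forecaster (Cesa-Bianchi et al., 2005) | coordinator | adaptive | $T/\sqrt C$ | $C$ |
| DFPL (Kanade et al., 2012), $0<\epsilon<1/5$ | site | oblivious | $\sqrt{k^{5(1+\epsilon)/6}T}$ | $T/k^\epsilon$ |
| Shrinking dartboard (Geulen et al., 2010) with polling | both | oblivious | $\sqrt T$ | $k\sqrt T$ |
| **Veil-C** (new) | coordinator | adaptive | $\sqrt T$ | $(kT)^{2/3}$ |
| **Veil-S** (new) | site | adaptive | $\sqrt T$ | $k\sqrt T$ |

## 3 Motivation and Related Work

**1. Distributed experts.** In the site setting, Kanade et al. (2012) beat both trivial protocols against an oblivious adversary. In the coordinator setting, they use the label-efficient forecaster and suggest that it is nearly optimal, based on a lower bound for a restricted class of algorithms. Jia et al. (2024) and Woodruff and Zhou (2026) study losses that are split over all servers in every round. At the optimal regret, their communication is linear in $T$.

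**2. Lazy forecasters.** Against an oblivious adversary, one can get optimal regret while rarely changing the expert (Kalai and Vempala, 2005; Geulen et al., 2010). In the shrinking dartboard, the decision to resample depends only on the latest loss. Polling and informing all sites at each resampling therefore costs $O(k\sqrt{T\ln n})$ messages. An adaptive adversary defeats this method by penalizing the current expert; see also Altschuler and Talwar (2018).

**3. Unbiased and robust tracking.** Rare random reports give unbiased estimates of a distributed sum (Huang et al., 2012). Our estimators reweight increments by the inverse probability of reporting them, as in optimization with compression or partial participation (Gorbunov et al., 2021; Tyurin and Richtárik, 2023). Robust streaming and tracking (Ben-Eliezer et al., 2020; Xiong et al., 2023) keep estimates *accurate* under adaptive inputs. We need predictions that stay *unbiased*, to a precision far below the error of the estimates.

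Our goal is close to that of channel synthesis (Cuff, 2013), which treats memoryless sources. Estimating the terms of a series by independent copies is a known Monte Carlo device (Beskos et al., 2006). The local forecaster in Veil-S is the Prod variant of Even-Dar et al. (2008) and Sani et al. (2014). The idea of paying for stale information with gains on trending losses appears in DFPL.

## 4 Contributions

- We give a sampler, Veil, that imitates a forecaster against every adaptive adversary using $O(\log T)$ independent unbiased estimates of it (Theorem 1).
- In the coordinator setting, we determine the minimax regret for all $n,k,T$ and all message budgets, up to logarithmic factors (Theorems 2 and 3). The lower bound holds for arbitrary protocols.
- In the site setting, we obtain regret $O(\sqrt{T\ln n})$ with $\widetilde O(k\sqrt T)$ messages (Theorem 4). Our lower bound there is $\Omega(\sqrt{kT})$ (Theorem 5). This settles the exponent of $T$ and leaves a factor $\sqrt k$ open.

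## 5 Algorithm Description and Main Challenges Towards Adaptivity

Throughout, let

$$D:=\lceil\log_2T\rceil+1,\qquad\lambda:=(2D+8)\ln(nT).$$

We cut time into blocks of $\tau$ rounds; the last may be shorter. At the start of a block, let $L$ be the total past loss, $x(a)\propto e^{-\eta L(a)}$, and $\Gamma:=\operatorname{diag}(x)-xx^\top$. Let $P_t$ be the sum of the losses of the current block before round $t$. Our baseline is the centralized forecaster

$$x_t:=x-2\eta\,\Gamma P_t. \tag{1}$$

It has optimal regret (Lemma 1) and is affine in $P_t$. Against an oblivious adversary, we could replace $P_t$ by an unbiased estimate. An adaptive adversary, however, learns about the error of that estimate from the predictions, and the error persists between messages.

We avoid this by working with whole sequences of predictions. If the adversary is deterministic, fixing the predictions also fixes all inputs. So it is enough to estimate, without bias and for *fixed* inputs, the probability that the forecaster assigns to a given sequence. The difficulty is that this estimate must itself be a probability law that can be sampled online.

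**Definition 1.** A *session* is a series of at most $T$ predictions. The *history* consists of all inputs and predictions so far. Prediction $i$ of the session comes with:

- a *target* distribution $\pi_i$, determined by the history;
- a *reference* distribution $r_i$ with positive entries, determined by the history and a seed $\omega_0$;
- for each $d\in[D]$, an *estimate* $\hat\pi_i^d\in\mathbb R^n$ whose entries sum to one, determined by the history and a seed $\omega_d$.

The seeds are independent and hidden from the environment. We write $\xi_i^d(a):=\hat\pi_i^d(a)/r_i(a)-1$ and $\xi_i(a):=\pi_i(a)/r_i(a)-1$.

The sampler knows the references and the estimates, but not the targets.

> **Algorithm 1: Veil (one session)**
>
> 1. Let $M_i^0=1$ for all $i\ge0$, and $M_0^d=0$ for $d\in[D]$. Write $W_i:=\sum_{d=0}^DM_i^d$.
> 2. For prediction $i$, form
> $$\tilde\pi_i=r_i+\sum_{d=1}^D\frac{M_{i-1}^{d-1}}{W_{i-1}}\,(\hat\pi_i^d-r_i).$$
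> If this is a well-defined distribution, draw $a_i\sim\tilde\pi_i$. Otherwise draw $a_i\sim r_i$.
> 3. Set $M_i^d=M_{i-1}^d+M_{i-1}^{d-1}\,\xi_i^d(a_i)$ for $d\in[D]$.

In the coordinator setting, we obtain the estimates by subsampling.

> **Algorithm 2: Veil-C** (block length $k\le\tau\le T$, stepsize $\eta$)
>
> 1. After each complete block, every site sends the sum of its losses.
> 2. After round $t$, site $s_t$ draws independent $\chi_t^0,\dots,\chi_t^D\sim\mathrm{Bernoulli}(k/\tau)$. It sends $(d,\ell_t)$ for every $d$ with $\chi_t^d=1$.
> 3. Let $\hat P_t^d=\frac\tau k\sum_{s<t}\chi_s^d\ell_s$, with the sum taken over the current block.
> 4. Each block is one session of Algorithm 1, with target $x_t$, estimates $x-2\eta\Gamma\hat P_t^d$, and reference $x-2\eta\Gamma\min\{\hat P_t^0,\tau\}$. The minimum is entrywise.

The site setting offers a further saving. Veil needs fewer messages when a site's partial sums grow like the square root of their length. We clip them to that size. Whenever clipping removes something, the site's own losses have a trend. A local forecaster then gains enough to pay for the removed part, without communication.

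Let $m=2^{H-1}$ and $\tau=km$. Within a block, every site cuts its own rounds into sessions of $m$ rounds; its last session may be shorter. A block has at most $2k$ sessions, which the coordinator numbers as they open.

For $0\le h<H$, the *dyadic interval* $J_{w,h,q}$ consists of rounds number $(q-1)2^h+1,\dots,q2^h$ of session $w$. For a completed interval $J$ of level $h$, define

$$G_J(a):=\sum_{t\in J}\ell_t(a)-\min_b\sum_{t\in J}\ell_t(b),\qquad K_J:=\min\{G_J,\lambda2^{h/2}\},\qquad\Delta_J:=G_J-K_J.$$

Let $c_t^w$ be the number of rounds of session $w$ before round $t$, which is zero if $w$ has not opened. Put $q_t^{w,h}:=\lfloor c_t^w/2^h\rfloor$. Let $F_t^{w,h}:=K_{J_{w,h,q}}$ if $q=q_t^{w,h}$ is odd, and $F_t^{w,h}:=0$ otherwise. The clipped counterpart of $P_t$ is

$$\tilde P_t:=\sum_{w=1}^{2k}\sum_{h=0}^{H-1}F_t^{w,h}.$$

> **Algorithm 3: Veil-S** (session length $m$ with $km\le T$, stepsize $\eta$)
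>
> 1. After each complete block, the sites send their loss sums and receive the new $x$.
> 2. *Local forecaster.* For each level $h$ and expert $a$, a site keeps weights $v\in\mathbb R^n$. It resets them to $v(b)=1/(nT^2)$ at the start of each of its level-$h$ intervals. In its round $t$, it sets $z_t^{h,a}=(e_a+v)/(1+\|v\|_1)$. After the round, it multiplies each $v(b)$ by $1+2^{-h/2-1}(\ell_t(a)-\ell_t(b))$. Let $z_t=\frac1H\sum_{h,a}x(a)z_t^{h,a}$.
> 3. *Seeds.* A session with rounds $t_1<t_2<\cdots$ draws $D$ independent seeds. A seed consists of uniformly random $w\in[2k]$, $h\in\{0,\dots,H-1\}$, $q^*\in[m/2^h]$ and $i^*\in[m]$.
> 4. *Estimates.* For a given seed, let $q_i=q_{t_i}^{w,h}$ and $\rho_i=|\{j\le i:q_j=q_i\}|$. Set
> $$\hat P_i=2kH\,F_{t_i}^{w,h}\cdot\begin{cases}\dfrac m{2^h}\,\mathbb 1\{q_i=q^*\},&\rho_i\le2^h,\\[2mm]\dfrac m{\rho_i}\,\mathbb 1\{i^*\le i,\ q_{i^*}=q_i\},&\rho_i>2^h.\end{cases}$$
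> 5. Each session runs Algorithm 1 with reference $r_i=\frac12(x+z_{t_i})$, target $r_i-2\eta\Gamma\tilde P_{t_i}$, and one estimate $r_i-2\eta\Gamma\hat P_i$ per seed.

Lemma 3 shows that step 4 costs $O(1)$ messages per seed.

## 6 Theorems

### 6.1 Sampling Guarantee

**Assumption 3.** The session satisfies the following conditions.

1. For every fixed history, $\mathrm E_{\omega_d}[\hat\pi_i^d]=\pi_i$.
2. We always have $\|\xi_i^d\|_\infty\le T$.
3. Suppose the predictions are drawn from the references. Then against every environment, with probability at least $1-(nT)^3e^{-\lambda}$,
$$\sum_i\|\xi_i\|_\infty^2\le\frac1{32\lambda}\quad\text{and}\quad\sum_i\|\xi_i^d\|_\infty^2\le\frac1{32\lambda}\quad\text{for all }d\in[D]. \tag{2}$$

**Theorem 1.** *Suppose that Assumption 3 holds. Against any adaptive environment, the law of the history under Algorithm 1 is within total variation distance $T^{-2}$ of its law when each prediction is drawn from its target.*

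Note that squared errors summing to $1/\mathrm{polylog}$ are enough for a polynomially small distance.

### 6.2 Coordinator Setting

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $k\le\tau\le T$. Take*

$$\eta=\min\Big\{2\sqrt{\tfrac{\ln n}T},\ \tfrac{\sqrt k}{140(\lambda\tau)^{3/2}}\Big\}.$$

*Then Veil-C has message complexity at most $(D+2)kT/\tau$, and*

$$R\le\sqrt{T\ln n}+\frac{140(\lambda\tau)^{3/2}\ln n}{\sqrt k}+2.$$

The exponent $3/2$ cannot be improved.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every protocol in the coordinator setting with message complexity at most $C$, where $C\ge1$, some adversary satisfying Assumption 2 forces*

$$R\ge c\Big(\sqrt T+\min\Big\{k\Big(\frac TC\Big)^{3/2},\ \frac T{\sqrt C}\Big\}\Big).$$

**Corollary 1.** *For $1\le C\le T$, the minimax regret in the coordinator setting is*

$$\widetilde\Theta\Big(\sqrt T+\min\Big\{k\Big(\frac TC\Big)^{3/2},\ \frac T{\sqrt C}\Big\}\Big).$$

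*For regret $O(\sqrt{T\ln n})$, it is necessary and sufficient to send $\widetilde\Theta(\min\{T,(kT)^{2/3}\})$ messages.*

Thus the label-efficient forecaster is nearly optimal for $C\le k\sqrt T$, and Veil-C takes over for larger budgets. For constant $k$ and $C=T^{2/3}$, the regret improves from $\widetilde O(T^{2/3})$ to $\widetilde O(\sqrt T)$. Comparison with the shrinking dartboard shows that adaptivity raises the cost of optimal regret from at most $T^{1/2}$ to $T^{2/3}$ messages, already with two sites.

### 6.3 Site Setting

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, $m$ is a power of two, and $km\le T$. Take*

$$\eta=\min\Big\{2\sqrt{\tfrac{\ln n}T},\ \tfrac1{64\lambda^{5/2}km}\Big\}.$$

*Then Veil-S sends $O(DT/m)$ messages in every execution, and*

$$R\le\sqrt{T\ln n}+64\lambda^{5/2}km\ln n+3.$$

**Corollary 2.** *In the site setting, $\widetilde O(k\sqrt T)$ messages suffice for regret $2\sqrt{T\ln n}+3$ against every adaptive adversary.*

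The next elementary bound extends the zero-communication lower bound of Kanade et al. (2012).

**Theorem 5.** *If $k\le T$, every protocol in the site setting with message complexity $C$ has worst-case regret at least $\sqrt{kT}/4-C$.*

So regret $o(\sqrt{kT})$ needs $\Omega(\sqrt{kT})$ messages. The proof uses an oblivious adversary. In the site setting, therefore, adaptivity does not change the exponent of $T$.

## A Auxiliary Facts

Below, $(\zeta_j)$ is a martingale difference sequence.

**Fact 1** (maximal Azuma–Hoeffding inequality). If $|\zeta_j|\le c_j$ with $c_j$ predictable, then

$$\Pr\Big(\exists i:\ \Big|\sum_{j\le i}\zeta_j\Big|\ge y\ \text{ and }\ \sum_{j\le i}c_j^2\le v\Big)\le2e^{-y^2/(2v)}.$$

**Fact 2** (Freedman, 1975). If $|\zeta_j|\le b$ and the conditional variances sum to at most $v$, then $|\sum_j\zeta_j|\le\sqrt{2v\lambda}+2b\lambda/3$ with probability at least $1-2e^{-\lambda}$.

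**Fact 3** (Zinkevich, 2003). Let $u_1=0$, and let $u_{t+1}$ be the projection of $u_t-\gamma v_t$ onto $[-1,1]$. Then for every $u\in[-1,1]$,

$$\sum_t(u_t-u)v_t\le\frac{u^2}{2\gamma}+\frac\gamma2\sum_tv_t^2.$$

**Fact 4** (Khintchine's inequality). A sum of $N$ independent uniform signs has expected absolute value at least $\sqrt{N/2}$.

**Fact 5** (Cesa-Bianchi et al., 2005). The label-efficient forecaster observes each loss vector independently with a fixed probability of at most $C/T$. Its regret against adaptive adversaries is $O(T\sqrt{\ln(nT)/C})$.

**Fact 6.** We have $(\Gamma v)(a)=x(a)(v(a)-\langle x,v\rangle)$. Hence $\Gamma\mathbf 1=0$, the entries of $\Gamma v$ sum to zero, and $|(\Gamma v)(a)|\le2x(a)\|v\|_\infty$. The factor $2$ can be dropped if $v\ge0$. Moreover, $\langle\ell,\Gamma v\rangle$ is a covariance under $x$. So for $\ell\in[0,1]^n$ and $v\ge0$, we have $\langle\ell,\Gamma\ell\rangle\le1/4$ and $\langle\ell,\Gamma v\rangle\le\langle x,v\rangle$.

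## B Proofs of the Upper Bounds

### B.1 Proof for Veil

*Proof of Theorem 1.* We condition on the coins of the environment, so that it is deterministic. We pad the session to exactly $T$ predictions by dummy ones with $\hat\pi_i^d=\pi_i=r_i$. A path $a\in[n]^T$ now determines the whole history.

Let $\mathsf Q(a)=\prod_i\pi_i(a_i)$ and $\mathsf R_\omega(a)=\prod_ir_i(a_i)$. Let $\mathsf P_\omega$ be the law of the path under Algorithm 1 given the seeds, and $\mathsf P=\mathrm E_\omega\mathsf P_\omega$. We must compare $\mathsf P$ with $\mathsf Q$.

**Step 1: unbiasedness.** Let $\bar M_i^d$, for $0\le d\le T$, follow the recursion of $M_i^d$ with $\xi_i$ in place of $\xi_i^d$. Unrolling gives

$$M_T^d=\sum_{i_1<\dots<i_d}\ \prod_{j=1}^d\xi^j_{i_j}(a_{i_j}),\qquad\bar M_T^d=\sum_{i_1<\dots<i_d}\ \prod_{j=1}^d\xi_{i_j}(a_{i_j}).$$

Put $W=W_T$, $V=\sum_{d\le D}\bar M_T^d$, and $Z=\sum_{d\le T}\bar M_T^d=\prod_i(1+\xi_i(a_i))$. Then $\mathsf Q=\mathsf R_\omega Z$.

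Fix $a$ and $\omega_0$. The factors of each product in $M_T^d$ depend on different seeds. By condition 1, the expectation of $W$ over $\omega_1,\dots,\omega_D$ is $V$. Since $\mathsf R_\omega$ depends only on $\omega_0$,

$$\mathrm E_\omega[\mathsf R_\omega W]=\mathrm E_\omega[\mathsf R_\omega V]\quad\text{for every path }a. \tag{3}$$

**Step 2: a good event.** Let $\mathcal G$ be the set of pairs $(\omega,a)$ for which (2) holds and all $M_i^d$ and $\bar M_i^d$ have absolute value at most $4^{-d}$. We bound the probability of its complement when $\omega$ is random and $a\sim\mathsf R_\omega$.

Given the seeds, $\xi_i^d(a_i)$ and $\xi_i(a_i)$ are martingale differences, because $\hat\pi_i^d$, $\pi_i$ and $r_i$ all sum to one. Suppose that (2) holds and $d$ is the smallest level with $\max_i|M_i^d|>4^{-d}$. The increments of $M^d$ have predictable bounds $c_i=|M_{i-1}^{d-1}|\,\|\xi_i^d\|_\infty$, and then $\sum_ic_i^2\le16^{1-d}/(32\lambda)$. By Fact 1, this event has probability at most $2e^{-\lambda}$. The same argument applies to $\bar M^d$. As $D\le T$,

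$$\Pr(\mathcal G^c)\le\big((nT)^3+4T\big)e^{-\lambda}\le2(nT)^{-2D-5}.$$

Conditions 1 and 2 give $\|\xi_i\|_\infty\le T$, so $|W|,|V|\le2T^{2D}$ always. Hence the expectations of $|W|\mathbb 1_{\mathcal G^c}$ and $|V|\mathbb 1_{\mathcal G^c}$ are at most $\beta:=4(nT)^{-5}$.

**Step 3: the sampler on the good event.** On $\mathcal G$, we have $W_{i-1}\ge2/3$, and

$$\|\tilde\pi_i/r_i-1\|_\infty\le2\max_d\|\xi_i^d\|_\infty<1.$$

So Algorithm 1 uses $\tilde\pi_i$ in every step. Since $\tilde\pi_i(a_i)=r_i(a_i)W_i/W_{i-1}$, we get $\mathsf P_\omega=\mathsf R_\omega W$ on $\mathcal G$. Also, $|Z-V|\le4^{-D}$ on $\mathcal G$.

**Step 4: comparison.** Define

$$S(a)=\mathrm E_\omega[\mathsf R_\omega W\mathbb 1_{\mathcal G}]\le\mathsf P(a),\qquad S'(a)=\mathrm E_\omega[\mathsf R_\omega Z\mathbb 1_{\mathcal G}]\le\mathsf Q(a).$$

By (3),

$$S-S'=\mathrm E_\omega[\mathsf R_\omega(V-Z)\mathbb 1_{\mathcal G}]+\mathrm E_\omega[\mathsf R_\omega(V-W)\mathbb 1_{\mathcal G^c}].$$

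Therefore $\|S-S'\|_1\le4^{-D}+2\beta$. Under $\mathsf R_\omega$, the sequence $W_i$ is a martingale with mean one, so $\sum_aS(a)\ge1-\beta$. It follows that

$$\sum_a\min\{\mathsf P(a),\mathsf Q(a)\}\ge1-4^{-D}-3\beta\ge1-T^{-2}.\qquad\blacksquare$$

### B.2 Generic Lemmas

**Lemma 1.** *If $\eta\tau\le1/8$, then the vectors $x_t$ in (1) are distributions. For every loss sequence,*

$$\sum_t\langle x_t,\ell_t\rangle-\min_a\sum_t\ell_t(a)\le\frac{\ln n}\eta+\frac{\eta T}4.$$

*Proof.* By Fact 6, $x_t\ge\frac34x$ and its entries sum to one. Let $G$ be the total loss of a block. Expanding the quadratic form gives

$$\langle G,\Gamma G\rangle=2\sum_t\langle\ell_t,\Gamma P_t\rangle+\sum_t\langle\ell_t,\Gamma\ell_t\rangle.$$

So the loss of (1) in this block is

$$\langle x,G\rangle-\eta\langle G,\Gamma G\rangle+\eta\sum_t\langle\ell_t,\Gamma\ell_t\rangle.$$

We apply $e^y\le1+y+y^2$ to $y=-\eta(G(a)-\langle x,G\rangle)\in[-1,1]$ and obtain

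$$\langle x,G\rangle-\eta\langle G,\Gamma G\rangle\le-\frac1\eta\ln\sum_ax(a)e^{-\eta G(a)}.$$

Over the blocks, the right-hand sides telescope to $-\frac1\eta\ln\big(\frac1n\sum_ae^{-\eta\sum_t\ell_t(a)}\big)$. This is at most $\min_a\sum_t\ell_t(a)+(\ln n)/\eta$. Finally, $\langle\ell_t,\Gamma\ell_t\rangle\le1/4$. ∎

For $\eta=\min\{2\sqrt{(\ln n)/T},\bar\eta\}$, the bound of Lemma 1 is at most $\sqrt{T\ln n}+(\ln n)/\bar\eta$.

**Lemma 2.** *Suppose that the rounds are divided into sessions with independent seeds, each of which satisfies Assumption 3 and runs Algorithm 1. Suppose also that the targets have regret at most $B$ on every input sequence. Then $R\le B+2$.*

*Proof.* Number the sessions as they open; there are at most $T$. We replace Algorithm 1 by exact sampling from the targets, one session at a time.

Every other session predicts from the history and its own randomness. Together with the adversary, these sessions thus form a valid environment for Theorem 1. So the replacements change the law of the history by at most $T\cdot T^{-2}$ in total variation. The realized regret lies in $[-T,T]$, so its mean changes by at most $2$.

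After all replacements, $A_t$ is distributed as its target, conditionally on the history and $(s_t,\ell_t)$. The expected regret is then at most $B$. ∎

### B.3 Proof for Veil-C

*Proof of Theorem 2.* Step 1 of Algorithm 2 sends at most $kT/\tau$ messages. Step 2 sends $(D+1)kT/\tau$ in expectation. Since $\tau\ge k$, we have $\eta\tau\le1/8$. By Lemmas 1 and 2, it remains to verify Assumption 3 for the seeds $\omega_d=(\chi_t^d)_t$.

Condition 1 holds because the estimates are affine in $\hat P_t^d$.

Write $\bar P_t=\min\{\hat P_t^0,\tau\}$. The reference is at least $\frac34x$, so Fact 6 gives

$$\|\xi_t^d\|_\infty\le6\eta\|\hat P_t^d-\bar P_t\|_\infty,\qquad\|\xi_t\|_\infty\le6\eta\|P_t-\bar P_t\|_\infty.$$

The first bound is at most $6\eta\tau^2/k\le T$, which is condition 2.

When predictions are drawn from the references, $\chi_s^d$ is independent of $\ell_s$ and of everything before round $s$. So each entry of $\hat P_t^d-P_t$ is a martingale, with increments at most $\tau/k$ and total conditional variance at most $\tau^2/k$. By Fact 2 and a union bound,

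$$\|\hat P_t^d-P_t\|_\infty\le2\lambda\tau/\sqrt k\quad\text{for all }t\text{ and }0\le d\le D,$$

except with probability $2nT(D+1)e^{-\lambda}\le(nT)^3e^{-\lambda}$. Clipping only moves $\hat P_t^0$ closer to $P_t$. Hence each sum in (2) is at most

$$\tau\Big(\frac{24\eta\lambda\tau}{\sqrt k}\Big)^2\le\frac{576}{140^2\lambda}\le\frac1{32\lambda}.\qquad\blacksquare$$

*Proof of Corollary 1.* The lower bounds follow from Theorem 3.

If $C\le(D+2)k$, then $T/\sqrt C\le(D+2)k(T/C)^{3/2}$, and Fact 5 gives the upper bound. Otherwise $\tau=\lceil(D+2)kT/C\rceil$ lies in $[k,T]$, and we take the better of Fact 5 and Theorem 2.

For the last claim, let $\tau\ge0$ be the largest integer with $140(\lambda\tau)^{3/2}\ln n\le\sqrt{kT\ln n}$. If $\tau\ge k$, then $\tau\le T$, and Theorem 2 uses $\widetilde O((kT)^{2/3})$ messages. If $\tau<k$, then $T=\widetilde O((kT)^{2/3})$. Full communication, with $T$ messages, is available in both cases. ∎

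### B.4 Proof for Veil-S

**Lemma 3.** *Consider one seed of one session in Algorithm 3.*

1. *For every fixed history, $\mathrm E[\hat P_i]=\tilde P_{t_i}$.*
2. *We always have $\sum_i\|\hat P_i\|_\infty^2\le8(\tau H\lambda)^2$.*
3. *The site can compute every $\hat P_i$ on time, with $O(1)$ messages in total.*

*Proof.* 1. Fix $w$ and $h$. If $q_i=0$, then $F_{t_i}^{w,h}=0$. Otherwise $\Pr(q^*=q_i)=2^h/m$, and exactly $\rho_i$ values of $i^*$ satisfy $i^*\le i$ and $q_{i^*}=q_i$. In both cases of the definition, the conditional mean of $\hat P_i$ is therefore $2kHF_{t_i}^{w,h}$. Averaging over $w$ and $h$ gives $\tilde P_{t_i}$.

2. We have $\|F_{t_i}^{w,h}\|_\infty^2\le\lambda^22^h$. The first case is nonzero for at most $2^h$ indices $i$. The second is nonzero for at most one index per value of $\rho_i$. So the sum is at most

$$(2kHm\lambda)^2\,2^h\Big(2^h\cdot4^{-h}+\sum_{\rho>2^h}\rho^{-2}\Big)\le8(\tau H\lambda)^2.$$

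3. When the session opens, its site sends $(w,h,q^*)$ to the coordinator. The coordinator forwards this to the owner of session $w$ once that session exists. The owner reports when its count reaches $q^*2^h$, attaching the current $F^{w,h}$. It reports again when the count reaches $(q^*+1)2^h$.

Just before prediction $i^*$, the site also asks for $q_{i^*}$, the current $F^{w,h}$, and the round in which the count reached $q_{i^*}2^h$. If session $w$ has not opened, the coordinator answers that $F^{w,h}=0$. Otherwise the owner answers, and reports once more when its count reaches $(q_{i^*}+1)2^h$.

All of this passes through the coordinator, and requests expire with the block. The site thus knows whether $\hat P_i\neq0$. If so, it knows $F_{t_i}^{w,h}$, and it finds $\rho_i$ by counting its own rounds. ∎

**Lemma 4.** *If $\eta\tau\le1/(8H)$, then the targets of Algorithm 3 are distributions. On every input sequence, their total loss exceeds that of (1) by at most $1$.*

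*Proof.* The first claim follows from $r_i\ge x/2$, $\tilde P_t\in[0,\tau]^n$ and Fact 6. In round $t$, the target equals

$$x_t+2\eta\Gamma(P_t-\tilde P_t)-\tfrac12(x-z_t). \tag{4}$$

We set $\Delta_J=0$ for intervals that are started but not completed. Let $\Sigma:=\sum_J\langle x,\Delta_J\rangle$, where the sum is over all blocks and $x$ belongs to the block of $J$.

*The cost of clipping.* By the binary expansion of $c_t^w$, the intervals that occur in $\tilde P_t$ partition the rounds of the block before $t$. Since $\Gamma\mathbf 1=0$, the vector $\Gamma(P_t-\tilde P_t)$ is the sum of $\Gamma\Delta_J$ over these intervals. Each interval occurs in at most $\tau$ rounds. By Fact 6, the second term of (4) adds at most $2\eta\tau\Sigma$ to the loss.

*The local gain.* Fix an expert $a$ and an interval $J$ of level $h$, and put $\gamma=2^{-h/2-1}$. In round $t\in J$, the potential $\Psi=1+\|v\|_1$ is multiplied by $1+\gamma\langle e_a-z_t^{h,a},\ell_t\rangle$. It starts at $1+T^{-2}$, so

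$$\gamma\sum_{t\in J}\langle e_a-z_t^{h,a},\ell_t\rangle\ge\ln\Psi_{\rm end}-T^{-2}.$$

We always have $\ln\Psi_{\rm end}\ge0$. If $J$ is completed, we also bound $\Psi_{\rm end}$ from below by the weight of the best expert on $J$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\ln\Psi_{\rm end}\ge\gamma G_J(a)-\tfrac14-\ln(nT^2)\ge\gamma\big(G_J(a)-\lambda2^{h/2}\big).$$

Together with $1/\gamma\le2T$, this gives

$$\sum_{t\in J}\langle e_a-z_t^{h,a},\ell_t\rangle\ge\Delta_J(a)-2/T.$$

Each level has at most $T$ started intervals. We average over $a\sim x$ and over the levels, and obtain

$$\frac12\sum_t\langle x-z_t,\ell_t\rangle\ge\frac\Sigma{2H}-1.$$

Since $2\eta\tau\le1/(2H)$, this gain covers the cost of clipping up to $1$. ∎

*Proof of Theorem 4.* There are at most $2T/\tau$ blocks, each with at most $2k$ sessions. By Lemma 3, a block costs $O(kD)$ messages. The total is $O(DT/m)$.

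Condition 1 of Assumption 3 follows from Lemma 3. Since $r_i\ge x/2$ and $\hat P_i\ge0$, Fact 6 gives $\|\xi_i^d\|_\infty\le4\eta\|\hat P_i\|_\infty$. Using $H\le\lambda$, we always have

$$\sum_i\|\xi_i^d\|_\infty^2\le128(\eta\tau H\lambda)^2\le\frac1{32\lambda}.$$

For every fixed history, Jensen's inequality gives the same bound for $\xi_i$. So conditions 2 and 3 hold. Lemmas 1, 2 and 4 now give the regret bound. ∎

*Proof of Corollary 2.* Take the largest power of two $m$ with $64\lambda^{5/2}km\ln n\le\sqrt{T\ln n}$. If there is none, then $T=\widetilde O(k\sqrt T)$, and we use full communication. ∎

## C Proofs of the Lower Bounds

We use the losses $\ell_t(1)=(1-g_t)/2$ and $\ell_t(a)=(1+g_t)/2$ for $a\ge2$, where $g_t\in[-1,1]$. Let $y_t=1$ if $A_t=1$, and $y_t=-1$ otherwise. Then

$$2R=\mathrm E\Big|\sum_tg_t\Big|-\mathrm E\sum_tg_ty_t. \tag{5}$$

By Fact 4, independent uniform signs force $R\ge\sqrt{T/8}$ for every protocol.

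### C.1 Proof for the Coordinator Setting

The adversary puts a random drift into a few blocks and hides it behind nearly balanced signs held by the sites. Such signs also underlie lower bounds for count tracking (Huang et al., 2012). A feedback term then opposes any visible bet on the drift. A second variable keeps this feedback from cancelling the accumulated drift.

**Parameters.** Fix positive integers $\kappa,\tau,N$ and a real number $\nu$ such that

$$2\kappa^2\le k,\qquad N\tau\le T,\qquad\kappa^2N\ge2^{26}C,\qquad1\le\nu\le\min\{N/2,\ \tau/1024\}. \tag{6}$$

Put $\alpha=\nu/N$ and $\Lambda=\tau\sqrt\nu/8$. Let $\phi(U)=U^2/(2\Lambda)$ for $|U|\le\Lambda$, and $\phi(U)=|U|-\Lambda/2$ otherwise. Then $|\phi'|\le1$, the derivative $\phi'$ is $1/\Lambda$-Lipschitz, and $\phi(U)\ge|U|-\Lambda/2$.

**The adversary.** It plays $N$ blocks of $\tau$ rounds and sets $g_t=0$ afterwards. It keeps a state $U$, initially zero. In block $j$, it proceeds as follows.

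1. It draws $\sigma_j=0,+1,-1$ with probabilities $1-\alpha,\alpha/2,\alpha/2$. The block is *active* if $\sigma_j\ne0$.
2. It draws $X,X'\in\{\pm1\}^{2\kappa^2}$ independently and uniformly, subject to having averages $\sigma_j/\kappa$ and $|\sigma_j|/\kappa$. The pair $(X_i,X_i')$ is the *label* of site $i$.
3. It starts the block with $u=0$. In round $t$, it draws $s_t$ uniformly from $[2\kappa^2]$ and sets
$$g_t=\tfrac13\big(X_{s_t}+2X'_{s_t}u_t\big),\qquad b_t=-\phi'(U_t),\qquad U_{t+1}=U_t+u_t.$$
After seeing $y_t$, it lets $u_{t+1}$ be the projection of $u_t-(y_t-b_t)/(4\sqrt\tau)$ onto $[-1,1]$.
4. If the block was not active, it restores $U$ to its value at the start of the block.

Let $\mathcal F_j$ be generated by all coins of the protocol and everything before block $j$. Given $\mathcal F_j$, the variables $u_t,b_t$ of the block are functions of its predictions. These functions do not depend on $\sigma_j$.

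Given $\mathcal F_j$, let $\mathsf P_\sigma$ be the law of the block's predictions when $\sigma_j=\sigma$. Put $\varepsilon_j=\mathrm{TV}(\mathsf P_{+1},\mathsf P_{-1})$.

**Lemma 5.** *Under (6), $\frac1N\sum_j\mathrm E[\varepsilon_j]\le1/32$.*

*Proof.* We condition on $\mathcal F_j$ and on the sites $s_t$ of the block, which are independent of $\sigma_j$ and of the labels. The execution is then a deterministic function of the labels.

**A decision tree.** We simulate the execution while revealing labels only when needed. For each unrevealed site, we follow its behavior under all four labels. As soon as it would send a message under at least one of them, we reveal its label, breaking ties by index.

Unrevealed sites are silent under every label. So the revealed labels determine the coordinator's messages and predictions. They therefore determine $u_t$, and the four possible inputs of each unrevealed site. The simulation is thus a decision tree, the same for every $\sigma_j$, whose leaf determines the predictions.

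Let $\delta=2^{-15}$ and $q=\lfloor\delta\kappa^2\rfloor$. Suppose that $i\le q$ labels have been revealed. The two bits of the next label are conditionally independent. Under $\sigma_j=0$, each equals $+1$ with a probability of the form

$$\frac{\kappa^2-i_+}{2\kappa^2-i}\in\Big[\frac37,\frac47\Big],\qquad0\le i_+\le i.$$

Under $\sigma_j=\pm1$, this probability changes by $\kappa/(2\kappa^2-i)\le4/(7\kappa)$.

**The tree is shallow.** Under $\sigma_j=0$, each of the first $q+1$ reveals produces a message with conditional probability at least $9/49>1/6$. Let $c_j$ be the conditional expected number of messages in the block when $\sigma_j=0$. Then more than $q$ labels are revealed with probability at most $6c_j/(q+1)\le6c_j/(\delta\kappa^2)$.

**A shallow tree learns little.** Compare $\sigma_j=\pm1$ with $\sigma_j=0$. For each revealed bit, the KL divergence is at most the $\chi^2$ divergence, which is at most

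$$\frac{16/(49\kappa^2)}{12/49}=\frac4{3\kappa^2}.$$

By the chain rule and Pinsker's inequality, the laws of the tree truncated after $q$ reveals are within total variation distance $\sqrt{4\delta/3}\le2^{-7}$.

So the probability of any set of prediction sequences under $\sigma_j=0$ exceeds its probability under $\sigma_j=\pm1$ by at most $2^{-7}+6c_j/(\delta\kappa^2)$. We now average over the conditioning and use the triangle inequality. Since $\Pr(\sigma_j=0)\ge1/2$, we have $\sum_j\mathrm E[c_j]\le2C$. Hence

$$\frac1N\sum_j\mathrm E[\varepsilon_j]\le2\Big(2^{-7}+\frac{12C}{\delta\kappa^2N}\Big)\le\frac1{32}.\qquad\blacksquare$$

**Lemma 6.** *Under (6), $2R+\sqrt T\ge\tau\sqrt\nu/(18\kappa)$.*

*Proof.* The site $s_t$ is independent of $y_t$, of the labels and of all earlier rounds. Given these, the mean of $g_t$ in block $j$ is

$$\mu_t=\frac{\sigma_j+2|\sigma_j|u_t}{3\kappa}.$$

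Thus $\mathrm E\sum_tg_ty_t=\mathrm E\sum_t\mu_ty_t$ and $\mathrm E|\sum_t(g_t-\mu_t)|\le\sqrt T$.

Let $Y=\tau\sum_j\sigma_j$, and let $U_*$ be the final state. Write $\sum^*$ for a sum over the rounds of active blocks, with $j$ the block of round $t$. By (5),

$$3\kappa(2R+\sqrt T)\ge\mathrm E\Big[|Y+2U_*|-\sum\nolimits^*(\sigma_j+2u_t)y_t\Big]. \tag{7}$$

We split

$$(\sigma_j+2u_t)y_t=(\sigma_j+2u_t)(y_t-b_t)+2u_tb_t+\sigma_jb_t.$$

Let $N_*$ be the number of active blocks, so that $\mathrm E[N_*]=\nu$.

*First term.* In each active block, we apply Fact 3 with $u=-\sigma_j/2$, $\gamma=1/(4\sqrt\tau)$ and $|y_t-b_t|\le2$. This gives

$$\sum\nolimits^*(\sigma_j+2u_t)(y_t-b_t)\le2N_*\sqrt\tau.$$

*Second term.* Smoothness of $\phi$ gives $u_tb_t\le\phi(U_t)-\phi(U_{t+1})+1/(2\Lambda)$. These bounds telescope over the active blocks, because $U$ is restored after the others. So

$$\sum\nolimits^*2u_tb_t\le-2|U_*|+\Lambda+N_*\tau/\Lambda.$$

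*Third term.* Let $t_0$ be the first round of block $j$, and let $f=\sum_t(b_t-b_{t_0})$, summed over this block. Given $\mathcal F_j$, the value $b_{t_0}$ is fixed, and $f$ is a function of the predictions with $|f|\le\tau^2/(2\Lambda)$. Hence

$$\mathrm E\Big[\sigma_j\sum_tb_t\ \Big|\ \mathcal F_j\Big]=\frac\alpha2\big(\mathrm E_{\mathsf P_{+1}}[f]-\mathrm E_{\mathsf P_{-1}}[f]\big)\le\frac{\alpha\tau^2\varepsilon_j}{2\Lambda}.$$

By Lemma 5, $\mathrm E\sum^*\sigma_jb_t\le\nu\tau^2/(64\Lambda)$.

*The drift.* The sum $\sum_j\sigma_j$ has second moment $\nu$ and fourth moment at most $\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathrm E|Y|\ge\tau\sqrt\nu/2$.

We substitute these bounds into (7) and use $|Y+2U_*|+2|U_*|\ge|Y|$:

$$3\kappa(2R+\sqrt T)\ge\tau\sqrt\nu\Big(\frac12-2\sqrt{\frac\nu\tau}-\frac18-\frac8\tau-\frac18\Big)\ge\frac{\tau\sqrt\nu}6.$$

The last step uses $\tau\ge1024\nu\ge1024$. ∎

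*Proof of Theorem 3.* Put $C'=2^{26}C$. If $C'>T/2^{12}$, then $T/\sqrt C=O(\sqrt T)$, and the bound $R\ge\sqrt{T/8}$ suffices.

Otherwise, let $\kappa$ be the largest integer with $\kappa^2\le\min\{k/2,\ \max\{1,C'/\sqrt T\}\}$. Take

$$N=\lceil C'/\kappa^2\rceil,\qquad\tau=\lfloor T/N\rfloor,\qquad\nu=\min\{N/2,\ \tau/1024\}.$$

We have $C'/\kappa^2\ge\min\{C',\sqrt T\}\ge2$. Hence $2\le N\le2C'/\kappa^2$ and $\tau\ge T\kappa^2/(4C')\ge1024$, so (6) holds. Moreover,

$$\frac{\tau\sqrt\nu}\kappa\ge\frac1{256}\min\Big\{\frac T{\sqrt{C'}},\ \kappa^2\Big(\frac T{C'}\Big)^{3/2}\Big\}.$$

Since $\kappa^2\ge\frac18\min\{k,C'/\sqrt T\}$, this is at least an absolute constant times $\min\{T/\sqrt C,\ k(T/C)^{3/2}\}$. The worst-case regret satisfies both Lemma 6 and $R\ge\sqrt{T/8}$, which proves the theorem. ∎

### C.2 Proof for the Site Setting

*Proof of Theorem 5.* We use $N=\lfloor T/k\rfloor\ge T/(2k)$ blocks, in each of which every site is active once. Throughout block $j$, let $g_t=\sigma_j$ for an independent uniform sign $\sigma_j$. In the remaining rounds, let $g_t=0$. By Fact 4, $\mathrm E|\sum_tg_t|\ge\sqrt{kT}/2$.

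Condition on the coins of the protocol and on all earlier blocks, and fix a round $t$ of block $j$. Suppose that, under both signs, site $s_t$ receives no message in this block before predicting. Then $y_t$ is the same under both signs, and $\mathrm E[\sigma_jy_t]=0$. Otherwise $\mathrm E[\sigma_jy_t]\le1$, and the site receives a message in the block with probability at least $1/2$.

Summing over rounds gives $\mathrm E\sum_tg_ty_t\le2C$. Equation (5) then yields $R\ge\sqrt{kT}/4-C$. ∎
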